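# Random-Edge Can Be Slow on Smoothed Linear Programs from a Worst-Case Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplex algorithm with the shadow vertex rule takes polynomial expected time when the constraints are perturbed by Gaussian noise. The known hard instances for other pivoting rules use exponentially precise coefficients, so one may hope that the same noise repairs these rules too. We show that it does not, if the starting vertex may be chosen after the perturbation. For infinitely many $d$ we construct a linear program with $d$ variables and at most $2d$ constraints with the following property. For every noise level $0<\sigma\le d^{-C}$, where $C$ is an absolute constant, the perturbed program has, with probability $1-o(1)$, a vertex from which Random-Edge performs $2^{d^{\Omega(1)}}$ steps with high probability. Every entry of the constraints is perturbed, including the zeros. We prove bounds of the same form for the rules of Dantzig and Bland. The starting vertex encodes the solution of a subset-sum problem that cancels the noise on a small part of the program, and a random walk with reshuffles keeps Random-Edge from undoing this solution.

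**Keywords and phrases** Linear programming, simplex algorithm, pivoting rules, smoothed analysis, Random-Edge

## 1 Introduction

**Randomized pivoting rules.** The simplex algorithm solves a linear program (LP) by walking along improving edges of its polytope. Random-Edge picks each edge uniformly among the improving ones. Unlike Random-Facet [10, 14], it has no subexponential worst-case guarantee.

Matoušek and Szabó [15] proved a $2^{\Omega(d^{1/3})}$ lower bound for Random-Edge on acyclic unique sink orientations (AUSOs) of the $d$-cube. Hansen and Zwick [8] raised it to $2^{\Omega(\sqrt{d\log d})}$, which separates the two rules in that setting. Friedmann, Hansen and Zwick [7] proved a stretched exponential lower bound on actual LPs. Their programs contain many exact zeros and exponentially small coefficients. It is natural to ask whether the failure of Random-Edge depends on such fragile structure.

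**Smoothed analysis.** Spielman and Teng [17] introduced the standard model for this question. An adversary chooses an LP $\max\{c\cdot x: Ax\le b\}$ with $d$ variables and $n$ constraints. It is *normalized*: $c$ and every row of $(A,b)$ have Euclidean norm at most 1. Its *$\sigma$-perturbation* is obtained by adding an independent $N(0,\sigma^2)$ variable to every entry of $A$ and $b$. Our results hold whether or not $c$ is perturbed in the same way.

Spielman and Teng proved that a two-phase simplex algorithm with the shadow vertex rule performs $\mathrm{poly}(n,d,1/\sigma)$ steps in expectation, and asked about other pivoting rules. Their bound was improved in [18, 5, 9, 2]. The last two papers also give lower bounds, which are polynomial. Christ and Yannakakis [4] proved superpolynomial smoothed lower bounds for policy iteration, but their perturbations preserve the graph of the Markov decision process, and hence the zeros of the LP. To our knowledge, no superpolynomial lower bound was known for a classical pivoting rule when all entries are perturbed.

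**Our results.** Random-Edge does not come with a starting vertex. We take the worst vertex of the perturbed program. This is the usual convention in the smoothed analysis of local search, where it yields polynomial bounds for 2-Opt [6] and for local Max-Cut on complete graphs [1].

▶ **Theorem 1.** *There is a constant $C$ such that, for infinitely many $d$, there is a normalized LP with $d$ variables and at most $2d$ constraints with the following property. For every $0<\sigma\le d^{-C}$, with probability $1-o(1)$, its $\sigma$-perturbation is bounded and has a vertex from which Random-Edge performs at least $2^{d^{1/1000}}$ steps with probability $1-o(1)$.*

Taking $\sigma=d^{-C}$ shows that Random-Edge has no $\mathrm{poly}(n,d,1/\sigma)$ smoothed bound that is valid for all starting vertices. Theorem 12 gives the same conclusion for the rules of Dantzig and Bland. In all three cases the bad vertex depends on the noise, and we claim nothing about a vertex produced by a particular Phase I procedure. We have not optimized the constants.

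**Our techniques.** We attach to a hard LP many *selectors*, each of which has two distinguished vertices. Every choice of these vertices changes the noise seen by the hard LP. Among the exponentially many choices, one cancels this noise to exponential precision. The proof is a second moment argument of the kind used for random partitioning and subset-sum problems [11, 13, 3].

This suffices for the two deterministic rules. Random-Edge, however, also takes the improving edges of the selectors, which could destroy the cancellation. We shape the selectors so that all these edges run into a common *guard*, and no selector can move appreciably before the guard is complete. The guard behaves like the path AUSO of [8], and it is kept incomplete by reshuffles, an idea due to [15]. The hard LP is a binary counter of racing cycles, following the idea of [7]. We give a self-contained version of it. The counter is too slow to reshuffle the guard by itself, so it drives a chain of frequency multipliers that tolerate the noise.

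**Organization of paper.** Section 2 fixes the language. Section 3 shows how to cancel the noise. Section 4 describes the construction and derives Theorem 1 from two lemmas, which are proved in Sections 5 and 6. Section 7 treats the rules of Dantzig and Bland, and Section 8 lists open problems.

## 2 Linear Programs and Their Dual Systems

It is convenient to describe our programs through their duals. A *condition* on $\mathbb R^\ell$ is an inequality $F(u)\ge0$ with $F$ affine. It is *violated* at $u$ if $F(u)<0$. We write $\|F\|$ for the largest absolute value of a coefficient of $F$, including the constant term. We say that $F'$ is *within* $\nu$ of $F$ if $\|F'-F\|\le\nu$.

▶ **Definition 2** (Systems and bases). A *system* consists of conditions $F_h\ge 0$ on $\mathbb R^\ell$ and an objective $w\cdot u$, to be minimized. A *basis* is a set $B$ of $\ell$ conditions with linearly independent gradients such that $w=\sum_{h\in B}\pi_h\nabla F_h$ with all *multipliers* $\pi_h$ strictly positive. The *point* of $B$ is the common zero of its conditions.

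A system is the dual of the LP
$$\max\Big\{-\sum_h F_h(0)\,x_h\ :\ \sum_h x_h\nabla F_h=w,\ x\ge0\Big\}.$$
We use the following textbook facts [16].

- A basis $B$ is a non-degenerate vertex of this LP, whose nonzero coordinates are the multipliers.
- Each $h\notin B$ defines an edge at this vertex. Its reduced cost is the value of $-F_h$ at the point of $B$. Hence the improving edges correspond to the violated conditions.
- If $B-g+h$ is also a basis, then the edge of $h$ leads to it.

We also recall the *path AUSO* [8]. Its vertices are bit strings, and a bit wants to be 1 exactly when all earlier bits are 1. The improving edges flip the bits that want to change.

## 3 Cancelling the Noise

We show that a perturbed LP can contain a prescribed system, part of it to exponential precision. The price is that many copies of certain extra conditions, the *decoys*, are added to the system.

▶ **Definition 3** (Blueprint). A *blueprint of order $L$* consists of an objective $w\in\mathbb R^\ell$, an integer $p\ge1$, reals $\gamma_0,\gamma,\nu\in(0,1]$, and three lists of conditions on $\mathbb R^\ell$: the *exact* conditions $\mathcal E$, the *rough* conditions $\mathcal R$, and the *decoys* $\delta_1,\dots,\delta_K$. We require:

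1. The numbers $\ell+1$, $|\mathcal E|+1$, $K$, $p$, $1/\gamma_0$ and the norms of all conditions are at most $L$, and $\|w\|_\infty\le2^p$.
2. $\delta_1+\dots+\delta_K$ is identically zero.
3. Let $V$ be the $(\ell+1)\times K$ matrix of coefficients of the decoys, with the constant terms in row 0. Then $VV^T\succeq\mathrm{diag}(\gamma_0^2,\gamma^2,\dots,\gamma^2)$.

It will be important that $|\mathcal R|$, $1/\gamma$ and $1/\nu$ need not be bounded by $L$.

▶ **Definition 4** (Realization). Let $N=L^{36}$. A *realization* of a blueprint is a system that consists of one condition within $2^{-p}$ of each exact condition, one condition within $\nu$ of each rough condition, $N$ conditions within $\nu$ of each decoy, and an objective within $2^{-p}$ of $w$. A basis is *tame* if its point satisfies $\|u\|_\infty\le2$ and its multipliers are at most $2^p$.

▶ **Theorem 5.** *There is a constant $C_1$ with the following property. For every blueprint of sufficiently large order $L$ there is a normalized LP with $d=|\mathcal E|+|\mathcal R|+2KN$ variables and at most $2d$ constraints such that the following holds for every $0<\sigma\le(\gamma\nu/d)^{C_1}$. With probability $1-O(1/L)$, the $\sigma$-perturbation is bounded, and there is a realization such that:*

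1. *Its tame bases correspond to distinct non-degenerate vertices of the perturbed LP.*
2. *The improving edges at such a vertex correspond to the violated conditions. Their reduced costs are the amounts of violation, up to a common positive factor.*
3. *If $B$ and $B-g+h$ are tame bases, then the edge of $h$ joins their vertices.*

**Proof.** We write $X\lesssim y$ if all entries or coefficients of $X$ are at most $d^{O(1)}y$ in absolute value, with an absolute exponent. Let $\eta=(\gamma\nu/d)^{C_2}$. We choose the constant $C_2$ so large that every quantity below that is $\lesssim\eta/\gamma^2$ has norm less than $\min\{\nu,L^{-12}\}$. Put $C_1=4C_2$.

*Step 1: The program.* Let $\delta(u)=(\delta_1(u),\dots,\delta_K(u))$ and $U=\frac2K\mathbf 1\mathbf 1^T-I$. The matrix $U$ is symmetric and orthogonal, $U\mathbf 1=\mathbf 1$, and $U\delta(u)=-\delta(u)$. For $j=1,\dots,N$, selector $j$ has new variables $v^j\in\mathbb R^K$ and two blocks of $K$ conditions:
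$$S_j^+:\quad v^j+\tfrac12\delta(u)\ge0,\qquad\qquad S_j^-:\quad U\big(v^j-\tfrac12\delta(u)\big)\ge0 .$$
If $S_j^\pm$ holds with equality, then $v^j=\mp\frac12\delta(u)$. In both cases the other block becomes $\delta(u)\ge0$.

Consider the system in $y=(u,v)\in\mathbb R^{\ell+KN}$ with the $d$ conditions of $\mathcal E$, $\mathcal R$ and all blocks, and with objective
$$b\cdot y=\eta^22^{-p}\,w\cdot u+\eta\,\mathbf 1\cdot v .$$
Write its conditions as $A^Ty\ge c$, and let $\Lambda=2L^2$. Our LP is
$$\max\ (c+\Lambda A^T\mathbf 1)\cdot x\qquad\text{subject to}\qquad Ax\le b,\quad x\ge0,\quad \mathbf 1\cdot x\le1. \tag{1}$$
It has $d+\ell+KN+1\le2d$ constraints. The last one only ensures boundedness. Without it, and after shifting the dual variables by $\Lambda$, the dual of (1) is the above system together with the conditions $y_i\ge-\Lambda$.

Multiply the rows of $Ax\le b$ that belong to $v$ by $\eta$. Then divide all constraints and the objective by a common factor $d^{O(1)}$, to make the LP normalized. A $\sigma$-perturbation of the result is equivalent to (1) with noise of deviation $\sigma_1/\eta$ in the $v$-rows and $\sigma_1$ elsewhere, where $\sigma_1=d^{O(1)}\sigma\le\eta^3$.

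*Step 2: The form of the noise.* All standard Gaussians that appear below are at most $d$ in absolute value, except with probability $o(1/L)$.

Take the slacks of the perturbed constraints $x\ge0$ as new variables. In homogeneous coordinates this is a linear substitution $\Phi$ whose distance from the identity, in operator norm, is at most a fixed $\zeta\lesssim\sigma_1$. Condition on $\Phi$. The noise in each $v$-row is now $\sigma_1/\eta$ times a Gaussian vector with covariance between $(1-\zeta)^2I$ and $(1+\zeta)^2I$. Such a vector is the sum of $1-\zeta$ times a standard Gaussian vector and an independent Gaussian vector with covariance at most $4\zeta I$.

Put $\tau=(1-\zeta)\sigma_1/\eta\le\eta^2$. In the new variables the constraints $x\ge 0$ are unperturbed, and the remaining data of (1) undergo two changes. Independent $N(0,\tau^2)$ variables are added to the entries of the $v$-rows. Errors that are independent of these variables, and are $\lesssim\sigma_1+\tau\sqrt\zeta\lesssim\tau\eta$, are added everywhere. The last constraint keeps positive coefficients, so the LP is bounded.

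In the dual, each condition $F_h$ is replaced by
$$F_h(y)+\tau\,g_h\cdot(v+\Lambda\mathbf 1)+E_h(y). \tag{2}$$
Here the $g_h\in\mathbb R^{KN}$ are independent standard Gaussian vectors, and the affine functions $E_h\lesssim\tau\eta$ are independent of them. Up to an irrelevant additive constant, (2) also describes the new objective, to which we give the index $h=0$. The conditions $y_i\ge-\Lambda$ are unchanged.

*Step 3: Eliminating the selectors.* Let $I=\mathcal E\cup\{0\}$, and fix all randomness except the vectors $g_h$ with $h\in I$. For $z\in\{\pm1\}^N$, let $S(z)$ be the union of the perturbed blocks $S_j^{z_j}$. Their matrix of $v$-coefficients is orthogonal up to an error $\lesssim\tau$. Setting them to zero therefore determines $v$ as an affine function $v_z(u)$, which differs from $(-\frac12z_j\delta(u))_{j\le N}$ by $\lesssim\tau$. The function $v_z$ does not depend on the $g_h$ with $h\in I$.

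Substitute $v=v_z(u)$ into the other conditions (2) and into the objective, and divide the objective by $\eta^22^{-p}$. Call the resulting system $\Sigma_z$. It has a condition within $\nu$ of each rough condition, and $N$ conditions within $\nu$ of each decoy. Before the division, the exact conditions and the objective deviate from their intended values by $\tau\xi_{z,h}$, where
$$\xi_{z,h}(u)=g_h\cdot\big(v_z(u)+\Lambda\mathbf 1\big)+E_{z,h}(u),\qquad h\in I,$$
and $E_{z,h}\lesssim\eta$ is fixed. For $h=0$ we used that $\mathbf 1\cdot\delta(u)=0$, so that $\eta\mathbf 1\cdot v_z\lesssim\tau\eta$. Since $\tau\le\eta^2$, the system $\Sigma_z$ is a realization provided that
$$\|\xi_{z,h}\|\le2^{-2p}\quad\text{for all }h\in I. \tag{3}$$

Let $B$ be a tame basis of $\Sigma_z$. The gradients of $B\cup S(z)$ are linearly independent in the full system. When the full objective is expressed in them, the multipliers of $B$ are $\eta^22^{-p}$ times those in $\Sigma_z$, so they lie in $(0,\eta^2]$. Comparing $v$-coefficients shows that the multipliers of $S(z)$ equal $\eta$ up to an error $\lesssim\eta^2$. Hence $B\cup S(z)$ is a basis, and the last constraint of (1) is slack at its vertex. Its point has all coordinates at most $L^2+1<\Lambda$ in absolute value, so no condition $y_i\ge-\Lambda$ is violated. Claims 1–3 now follow from the facts in Section 2.

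*Step 4: Finding $z$.* It remains to show that (3) holds for some $z$. Condition also on the sums $t_h=\mathbf 1\cdot g_h$ for $h\in I$. By Chebyshev's inequality, they all satisfy $|t_h|\le L\sqrt{KN}$ with probability at least $1-1/L$.

The coefficient vector of $g\cdot v_z(u)$ is $W_zg$, for a matrix $W_z$ that differs by $\lesssim\tau$ from $\bar W_z=-\frac12(z_1V,\dots,z_NV)$. We have
$$\bar W_z\mathbf 1=0,\qquad \bar W_z\bar W_{z'}^T=\tfrac14(z\cdot z')\,VV^T.$$
Let $\Omega=(\frac N4VV^T)^{-1/2}$, and let $e_0$ be the coefficient vector of the constant function 1. By item 3 of Definition 3, $\Omega\lesssim1/\gamma$ and $|\Omega e_0|\le2L/\sqrt N$.

Identify affine functions with their coefficient vectors, and put $X_z=(\Omega\xi_{z,h})_{h\in I}$. These vectors are jointly Gaussian and have dimension at most $L^2$. Up to an error $\lesssim\eta/\gamma$, the mean of $\Omega\xi_{z,h}$ is $\Lambda t_h\Omega e_0$, which has length at most $4L^{4.5}$. Hence $|\mathbb EX_z|\le5L^5$. The cross-covariance of $X_z$ and $X_{z'}$ is $(z\cdot z'/N)$ times the identity, up to an error $\lesssim\tau/\gamma^2$.

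Two random sign vectors satisfy $|z\cdot z'|>NL^{-12}$ with probability at most $2e^{-L^{12}/2}$. Hence there is a set $Z$ of $2^{L^{11}}$ sign vectors in which no two distinct members do so. For distinct $z,z'\in Z$, the covariance matrices of $X_z$ and of $(X_z,X_{z'})$ are within $O(L^{-12})$ of the identity in operator norm.

If a Gaussian on $\mathbb R^m$ has mean $a$ and covariance within $\beta\le\frac12$ of the identity, then its density at $x$ is
$$(2\pi)^{-m/2}\exp\Big(-\tfrac12|x-a|^2+O\big(\beta(m+|x-a|^2)\big)\Big).$$
Let $A_z$ be the event $\|X_z\|_\infty\le2^{-L^2}$. On this box, $m+|x-a|^2=O(L^{10})$. Therefore
$$\Pr[A_z]\ge e^{-O(L^{10})},\qquad \Pr[A_z\cap A_{z'}]\le\big(1+O(L^{-2})\big)\Pr[A_z]\Pr[A_{z'}].$$
By Chebyshev's inequality, the probability that no $A_z$ with $z\in Z$ occurs is at most $1/\sum_z\Pr[A_z]+O(L^{-2})=O(L^{-2})$. Finally, $\Omega^{-1}$ has norm $L^{O(1)}$ and $p\le L$, so $A_z$ implies (3). ◀

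## 4 The Lower Bound

Our blueprint is built from two kinds of *gadgets*. A gadget is a sequence of *slots*. Each slot has one variable and two conditions, called *off* and *on*. A gadget also has *inputs*, which are affine functions of the variables.

▶ **Definition 6** (Timers and rings). A *timer* with *scale* $\iota$ and input $\alpha$ has the conditions
$$\text{off}_i:\ x_i\ge0,\qquad\qquad \text{on}_i:\ x_i\ge x_{i-1}-\iota,$$
where $x_0$ stands for $\alpha$.

A *ring* has $s$ cyclically ordered slots, split into two consecutive *arcs*, numbered 0 and 1. *Order $b$* lists arc $b$ and then the other arc, and $\mathrm{pos}_b(i)\in\{1,\dots,s\}$ is the position of slot $i$ in this order. A ring with *scale* $\mu$, leak $\varepsilon$ and inputs $\varphi,e,r$ has the conditions
$$\text{off}_i:\ y_i\ge\mu\big((1-\varphi)\,\mathrm{pos}_0(i)+\varphi\,\mathrm{pos}_1(i)\big),\qquad \text{on}_i:\ y_i\ge(1-\varepsilon)y_{i-1}+\varepsilon e-s\mu r,$$
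where $y_0=y_s$.

Both gadgets will behave like the path AUSO. A change of $\varphi$ reshuffles a ring, $e$ allows it to be completed, and $r$ clears it.

Let $k$ be a large integer, and put $\theta=k^2$, $\Gamma=k^4$, $f=k^7$ and $J=131$. The construction has three parts.

- **The counter.** For $i=1,\dots,k$ there is a ring $C_i$, whose arcs 0 and 1 have lengths $ik^4$ and $10\theta$, and a timer $T_i$ of length $2\theta$. The input of $T_i$ is the first variable $q_i$ of $C_i$. Let $\mathrm{mid}_i$ and $\mathrm{end}_i$ be the variables number $\theta$ and $2\theta$ of $T_i$. The inputs of $C_i$ are
$$\varphi_0=\sum_{j=1}^k(q_j-\mathrm{end}_j),\qquad e_i=1-\sum_{j>i}(q_j-\mathrm{end}_j),\qquad r_i=\sum_{j>i}(\mathrm{mid}_j-\mathrm{end}_j).$$
- **The stages.** For $j=1,\dots,J$, stage $j$ has two timers of length $\theta\Gamma f$, with inputs $\varphi_{j-1}$ and $1-\varphi_{j-1}$. Its output $\varphi_j$ is the sum, over both timers, of $x_\theta-x_{2\theta}+x_{3\theta}-\cdots$.
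- **The guard.** This is a ring with two arcs of length $\theta\Gamma$, so it has $s_G=2k^6$ slots. It has $\varphi=\varphi_J$, $\varepsilon=e=r=0$, and scale $1/s_G$.

The total number of slots is $\ell\le k^{14}$. Put $H=\ell^{10}$. The timers of stage $j$ have scale $H^{-(J+1-j)}$. The scale of $T_i$, and the scale and leak of $C_i$, are
$$\iota_i=H^{-(J+3i-2)},\qquad\mu_i=\iota_i/H,\qquad\varepsilon_i=\mu_i/H .$$
Note that $\iota_{i+1}=\varepsilon_i/H$.

**The blueprint.** Let $\kappa_a$ be the scale of the gadget that contains the variable $u_a$, and put $w_a=1/\kappa_a$. Set
$$\nu=\gamma=H^{-J-1},\qquad\gamma_0=s_G^{-4},\qquad p=\lceil\log_2(H/(\mu_k\varepsilon_k))\rceil=O(k\log k).$$
The conditions of the counter are exact. The rough list contains $f^j$ copies of each condition of stage $j$, and $f^J$ copies of each off-condition of the guard. The decoys are
$$y_i-y_{i-1}\pm\gamma_0\qquad\text{and}\qquad y_i-y_{i-1}\pm\gamma u_a,$$
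for every guard slot $i$, every variable $u_a$ and both signs. We regard them as copies of the guard's condition $\text{on}_i$.

The decoys sum to zero, because the guard is cyclic. They satisfy item 3 of Definition 3, because $(a+b)(a+b)^T+(a-b)(a-b)^T\succeq bb^T$. Their number is $K=2s_G(\ell+1)\le k^{21}$. We thus have a blueprint of order $L=k^{25}$, with $N=k^{900}$. In a realization, each on-condition of the guard has $2(\ell+1)N\le f^J$ copies.

**States.** A *state* declares every slot on or off. A ring is *closed* if all its slots are on. A state assigns *logical values*, written in brackets, as follows.

- $[q_i]=[e_i]$ if $C_i$ is closed, and $[q_i]=0$ otherwise.
- In a timer, $[x_i]=[\alpha]$ if slots $1,\dots,i$ are on, and $[x_i]=0$ otherwise.
- The logical value of an input is obtained by substituting logical values for its variables.

These rules are applied to $C_k,T_k,\dots,C_1,T_1$ in this order, and then to the stages. By induction, $0\le[\mathrm{mid}_i-\mathrm{end}_i]\le[q_i-\mathrm{end}_i]\le[e_i]$. It follows that every input has logical value 0 or 1, and that $[r_i]=1$ implies $[e_i]=0$.

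▶ **Definition 7** (Ideal walk). A timer slot *wants* to be on if and only if $[\alpha]=1$ and all earlier slots are on. For a ring slot there are two cases. If all other slots of the ring are on, it wants to be on if and only if $[e]=1$. Otherwise, it wants to be on if and only if $[r]=0$ and all earlier slots in order $[\varphi]$ are on.

In the *ideal walk*, each slot that wants to change does so in continuous time. The rate is the number of copies of its opposite condition in a realization.

A state is *proper* if the guard has at least two off slots and no $C_i$ with $[r_i]=1$ is closed.

▶ **Lemma 8.** *Consider any realization and any proper state. For each slot, choose any copy of its current condition. The chosen conditions form a tame basis. If a slot wants to change, then all copies of its opposite condition are violated. Otherwise none of them is.*

▶ **Lemma 9.** *Start the ideal walk with all slots off. With probability $1-e^{-\Omega(k^2)}$, it makes $2^k$ steps while visiting only proper states.*

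**Proof of Theorem 1.** Apply Theorem 5 to the blueprint. We have $k\le d\le2\ell f^J+2KN\le k^{932}$. Since $1/\gamma=1/\nu=k^{O(1)}$, every $\sigma\le d^{-C}$ is allowed, for a suitable constant $C$.

Start Random-Edge at a basis of the all-off state. Run it in continuous time, taking every improving edge at rate 1. This does not change the distribution of its path.

Consider a basis of a proper state. By Lemma 8 and Theorem 5, a pivot on another copy of the current condition of a slot exchanges the two copies and leaves the state unchanged. A pivot on a copy of the opposite condition is available exactly when the slot wants to change. It flips the slot, provided that the new state is proper.

The states therefore follow the ideal walk for as long as that walk stays proper. By Lemma 9, Random-Edge performs at least $2^k\ge2^{d^{1/1000}}$ steps with probability $1-o(1)$. ◀

## 5 The Bases of the Construction

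In this section we prove Lemma 8. Write the equations of the chosen conditions as
$$u=Pu+Qu+c_0 .$$
The matrix $P$ holds the coefficient, $1$ or $1-\varepsilon$, with which an on-condition refers to the preceding variable of its own gadget. The matrix $Q$ is the sum of the coefficients $\bar Q$ that come from the inputs and of the *deviations* of the chosen copies from Definition 6.

The matrix $M=(I-P)^{-1}=\sum_mP^m$ has one block for each gadget, and $M\ge I$ entrywise. Its entries are at most 1, except in a closed ring, where they are at most $1/\varepsilon$. Define the *load* of slot $i$ as $\lambda_i=(w^TM)_i$. Then $\lambda_i\le\ell/(\mu\varepsilon)$ in a closed ring, and $\lambda_i\le\ell/\kappa_i$ otherwise.

**The multipliers.** We claim that
$$\lambda_i|\bar Q_{ia}|\le2\ell^2w_a/H\qquad\text{for all }i,a. \tag{4}$$
Three kinds of conditions have inputs.

- The first on-condition of a timer has load at most $\ell/\iota$ and input coefficients at most 1. It reads variables of scale at most $\iota/H$.
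- An off-condition of a ring has load at most $\ell/\mu$, since the ring is not closed, and input coefficients at most $s\mu$. It reads variables of scale at most $1/H$.
- An on-condition of a counter ring has load at most $\ell/(\mu\varepsilon)$ and input coefficients at most $2s\mu$. It reads variables of scale at most $\varepsilon/H$.

In each case (4) follows.

Next consider the deviations. In the counter, loads are at most $\ell/(\mu_k\varepsilon_k)$ and deviations are at most $2^{-p}$. Elsewhere, loads are at most $\ell H^J$ and deviations are at most $2\nu$, apart from the constants $\pm\gamma_0$ of the decoys. So, apart from these constants, the product of a load and a deviation of the same slot is at most $2\ell/H$. As $w_a\ge1$, we obtain
$$w^TM|Q|\le\tfrac14w^T\quad\text{entrywise.} \tag{5}$$

By (5), $MQ$ has norm at most $\frac14$ with respect to $\|u\|_w=\sum_aw_a|u_a|$. Hence $I-P-Q=(I-P)(I-MQ)$ is invertible. If $w'$ is the objective of the realization, the multipliers are $\pi^T=\omega^TM$, where $\omega^T=w'^T\sum_m(MQ)^m$. By (5), $w/2\le\omega\le2w$. Thus $0<\pi_i\le2\lambda_i\le2^p$.

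**The point.** Let $\hat u$ solve the equations of Definition 6 with every input replaced by its logical value.

- In a timer, $\hat x_i=[\alpha]-i\iota$ if slots $1,\dots,i$ are on. Any other on slot has value in $[-\ell\iota,-\iota]$, and an off slot has value 0.
- In a closed ring, all values equal $[e]$, because $[r]=0$ in a proper state.
- In a counter ring that is not closed, all values are at most $\ell^2\mu$ in absolute value.
- In the guard, all values lie in $[0,1]$.

So $\|\hat u\|_\infty\le1$, and every variable that occurs in an input satisfies $|\hat u_a-[u_a]|\le\ell^2\kappa_a$.

Let $\rho=P\hat u+Q\hat u+c_0-\hat u$. The guard has loads at most $s_G^2$. By (4) and the bounds on the deviations,
$$\|M\rho\|_w\le\sum_i\lambda_i|\rho_i|\le\frac{2\ell^6}H+\frac{4\ell^3}H+s_G^3\gamma_0\le\frac1{20}.$$
The point $u$ of the basis satisfies $u-\hat u=(I-MQ)^{-1}M\rho$. Hence $|u_a-\hat u_a|\le\kappa_a/10$ for all $a$. In particular, the basis is tame.

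Moreover, each input differs from its logical value by at most $2\ell^3$ times the largest scale that it reads. It follows that the value at $u$ of any copy of a condition of slot $i$ is within $\kappa_i/2$ of its *nominal value*. By this we mean the value at $\hat u$ of the condition in Definition 6, with logical inputs.

**The signs.** With one exception, we show that the nominal value of the opposite condition of slot $i$ has the required sign and has absolute value at least $0.9\kappa_i$. For timers and closed rings this can be read off from the values above. Consider a ring that is not closed.

If $[r]=1$, then $[e]=0$ and all nominal variables are at most $s\mu$. The right-hand side of each on-condition is then at most 0, and that of each off-condition is at least $\mu$. This agrees with every slot wanting to be off.

Suppose that $[r]=0$ and that some slot other than $i$ is off. Let $i'$ be the nearest off slot that cyclically precedes $i$. The right-hand side of $\text{on}_i$ is within $s\varepsilon$ of $\mu\,\mathrm{pos}_{[\varphi]}(i')$. The right-hand side of $\text{off}_i$ is $\mu\,\mathrm{pos}_{[\varphi]}(i)$. They differ by at least $0.9\mu$. The first is larger exactly when all slots before $i$ in order $[\varphi]$ are on, as required.

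The exception occurs when $[r]=0$ and $i$ is the only off slot. The ring then belongs to the counter. Substitute the equations of the other slots, going once around the ring. With the true values of $y_i$, $e$ and $r$, the value of $\text{on}_i$ is
$$\big(1-(1-\varepsilon)^s\big)\big(y_i-e+s\mu r/\varepsilon\big),$$
up to an error of at most $3\ell^22^{-p}\le3\ell^2\mu\varepsilon/H$. The first factor is at least $\varepsilon$. We have $0.9\mu\le y_i\le2s\mu$, and both $|e-[e]|$ and $|r|$ are at most $2\ell^3\varepsilon/H$. So the second factor is at least $\mu/2$ if $[e]=0$, and at most $-1/2$ if $[e]=1$. The condition is therefore violated exactly when $[e]=1$. This proves Lemma 8. ◀

## 6 Random Walk with Reshuffles on Timers and Rings

In this section we prove Lemma 9. Give *level* 0 to the counter, level $j$ to stage $j$, and level $J$ to the guard.

In each gadget, at most one off slot wants to be on. We may thus generate the ideal walk from independent Poisson clocks: an *off-clock* for each slot and one *on-clock* for each gadget, all of rate $f^j$ at level $j$. When a clock ticks, the corresponding change is made if it is wanted. The guard has a smaller on-rate, so it uses each tick of its on-clock only with a suitable fixed probability.

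Let $t_j=\theta/(4f^j)$. We assume that the following hold during $[0,4^k]$.

- **(R1)** Every clock of level $j$ ticks between $\theta/8$ and $\theta/2$ times in every interval of length $t_j$.
- **(R2)** Every clock of level 0 ticks between $t-k^4/4$ and $t+k^4/4$ times in every interval of length $t\le2k^5$.

To see that these are likely, round the endpoints of the intervals to multiples of $t_j/100$ in (R1), and to integers in (R2). Chernoff's bound and a union bound over $4^kk^{O(1)}$ intervals give failure probability $e^{-\Omega(k^2)}$. The rest of the argument is deterministic.

By (R1), waiting for $\theta$ ticks of a clock of level $j$ takes more than $t_j$ and at most $8t_j$ time. Also, a slot that wants to be off throughout an interval of length $t_j$ is off at its end.

▶ **Lemma 10.** *The counter goes through $2^k-1$ rounds, each lasting at most $2k^5$. In each round, $[\varphi_0]$ is first 0 and then 1, each for time at least $t_0$. No $C_i$ is closed while $[r_i]=1$.*

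**Proof.** Say that the counter *shows* the number with binary digits $a_k\dots a_1$ if the following holds. When $a_j=1$, all slots of $C_j$ and $T_j$ are on. When $a_j=0$, all slots of $T_j$ and of arc 0 of $C_j$ are off. In such a state $[\varphi_0]=0$, and $[e_j]=1$ and $[r_j]=0$ for all $j$.

Initially the counter shows 0. Suppose that it shows $a<2^k-1$, and let $i$ be the lowest position with $a_i=0$.

*The race.* In every ring with $a_j=0$, each tick of the on-clock turns on the next slot in order 0. Arc 1 is cleared within time $t_0$, long before arc 0 is full. Hence $C_i$ closes after exactly $ik^4+10\theta$ ticks. By (R2), a ring $C_j$ with $j>i$ has by then received at most $ik^4+10\theta+k^4/2<jk^4$ ticks. So if $a_j=0$, its arc 1 is still off.

*The pulse.* Now $[\varphi_0]=1$, and $[e_j]=0$ for all $j<i$. The timer $T_i$ fills, and each of its halves takes between $t_0$ and $8t_0$ time.

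During the first half, each $T_j$ with $j<i$ is cleared, and each $C_j$ with $j<i$ gets an off slot. Such a ring cannot close again while $[e_j]=0$. During the second half, $[r_j]=1$ for $j<i$, and these rings are cleared completely.

A ring with $j>i$ and $a_j=0$ uses order 1 during the pulse. It receives at most $8\theta$ ticks, so its arc 1 does not fill, and its arc 0 is cleared. The ring $C_i$, and the gadgets with $j>i$ and $a_j=1$, do not change.

When $T_i$ is full, the counter shows $a+1$. The bounds on the durations follow from (R1) and (R2). ◀

Let $T^*\le4^k$ be the end of the last round. All intervals below lie in $[0,T^*]$.

▶ **Lemma 11.** *For $0\le j\le J$:*

1. *$[\varphi_j]$ changes at most $(j+1)\theta$ times in any interval of length $t_j$.*
2. *For each $b\in\{0,1\}$, every interval of length $\Gamma t_j$ contains an interval of length $t_j$ on which $[\varphi_j]=b$.*

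**Proof.** For $j=0$ this follows from Lemma 10, as $\Gamma t_0=k^6/4$. Let $j\ge1$.

Turning off a timer slot that wants to be off changes no logical value. So $[\varphi_j]$ changes only when $[\varphi_{j-1}]$ does, or when one of the two on-clocks of stage $j$ ticks. This gives the first claim.

We next show that the timers of stage $j$ never fill. By the second claim for $j-1$, or by the choice of the initial state, each of them was entirely off at some moment within the last $\Gamma t_{j-1}=\Gamma ft_j$ time. The index of its last on slot grows by at most one per tick of its on-clock. This index is therefore at most $\theta\Gamma f/2$, which is half the length of the timer.

Consider an interval of length $\Gamma t_j\le t_{j-1}$. In it, $[\varphi_{j-1}]$ changes at most $j\theta$ times. It is thus constant on a subinterval of length $\Gamma t_j/(j\theta+1)\ge25t_j$. On this subinterval one timer has logical input 1, and its maximal prefix of on slots never shrinks.

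After time $t_j$, all slots beyond this prefix are off. Indeed, a slot with an earlier off slot has wanted to be off since the subinterval began. From then on, each tick of the on-clock extends the prefix by exactly one slot, and $[\varphi_j]$ changes at every $\theta$-th tick. The next $24t_j$ time thus contains three consecutive changes, more than $t_j$ apart. This gives the second claim. ◀

**Proof of Lemma 9.** As long as neither arc of the guard is full, arc $b$ behaves like a timer whose logical input is 1 exactly when $[\varphi_J]=b$. By Lemma 11, or by the choice of the initial state, each arc was entirely off at some moment within the last $\Gamma t_J$ time. As above, it then has at most $\theta\Gamma/2$ on slots, which is half its length. So neither arc fills before time $T^*$.

Together with Lemma 10, this shows that all states up to time $T^*$ are proper. Each of the $2^k-1$ rounds contains at least two steps. ◀

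## 7 The Rules of Dantzig and Bland

Dantzig's rule follows the improving edge of largest reduced cost, measured per unit of slack of the released constraint. Bland's rule releases the constraint of least index that gives an improving edge. Both rules can be made to ignore the decoys, so they need no guard.

▶ **Theorem 12.** *There is a constant $C$ such that, for infinitely many $d$, there is a normalized LP with $d$ variables and at most $2d$ constraints, listed in a fixed order, with the following property. For every $0<\sigma\le d^{-C}$, with probability $1-o(1)$, its $\sigma$-perturbation is bounded and has a vertex from which both Dantzig's rule and Bland's rule perform $2^{\Omega(d^{1/37})}$ steps.*

**Proof.** We use a form of the Klee–Minty cube [12]. The variables are $u_1,\dots,u_k$, and $u_0$ stands for 1. The objective is given by $w_i=3^{k-i}$. The exact conditions are
$$(1+i/k)(u_i\pm u_{i-1})\ge0,\qquad i=1,\dots,k.$$
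There are no rough conditions, and the decoys are $\pm\frac14u_i$ for $0\le i\le k$. With $\gamma_0=\gamma=\frac14$, $\nu=k^{-2}$ and $p=2k$, this is a blueprint of order $2k+2$. Theorem 5 gives an LP with $d=O(k^{37})$.

Choose one of the two conditions for each $i$. If we drop the factors $1+i/k$, the multipliers satisfy $\pi_k=w_k$ and $\pi_i=w_i\pm\pi_{i+1}$. Hence $w_i/2\le\pi_i\le3w_i/2$, and we have a basis. Its point lies in $\{\pm1\}^k$, and the other condition for $i$ has value $2(1+i/k)u_i$ there.

The inverse of the basis matrix has entries at most 1 in absolute value. In a realization, all these quantities therefore change by at most $k^{O(1)}3^k2^{-p}=o(1/k)$. So all $2^k$ choices are tame bases, and no decoy is violated at them by more than $1/2$.

Dantzig's rule thus pivots at the largest $i$ with $u_i<0$. So does Bland's rule, if the constraints that correspond to the exact conditions are listed first, by decreasing $i$. The pivot changes the signs of $u_i,\dots,u_k$, which increments a binary counter. From the basis in which $u_1,\dots,u_k$ are all negative, both rules perform at least $2^k-1$ steps. ◀

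## 8 Concluding remarks and open problems

We showed that small inverse polynomial Gaussian noise on all entries does not make Random-Edge, Dantzig's rule or Bland's rule polynomial from every starting vertex. A polynomial smoothed analysis of any of these rules must therefore use how the starting vertex is found.

The main open problem is whether Random-Edge has polynomial smoothed complexity from a vertex that is not tailored to the noise, such as the optimum of an independent random objective. Our argument does not address this, since the vertices that cancel the noise are exponentially rare. It would also be interesting to find the right exponent in Theorem 1, and to decide whether the theorem holds for programs whose constraint matrix consists of noise alone.
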